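# Polynomial Rates for Greedy Oblique Trees on Sums of Ridge Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oblique regression trees are designed for regression functions that depend on a few linear combinations of the features. For such functions, the known risk bounds for the greedy algorithm are only logarithmic in the sample size, unless one assumes sufficient impurity decrease or imposes conditions on the fitted tree. This paper removes these assumptions for log-concave designs. Suppose the regression function is a sum of $M$ ridge functions of bounded variation, and that together they involve at most $s$ of the $p$ features. We prove that greedy oblique CART, with early stopping or with pruning, has risk $O\big((s\log(np)/n)^{c_M}\big)$. The exponent $c_M>0$ depends only on $M$. The ridge directions may be linearly dependent or nearly parallel, and $s=p$ is allowed. The main step shows that a nearly optimal split must carry information about the ridge coordinates.

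## 1 Introduction

A regression tree is grown by repeatedly choosing the split that most reduces the squared error (Breiman et al., 1984). Oblique trees allow these splits to involve linear combinations of features. Their natural test case is the projection pursuit model
$$f(x)=\sum_{j=1}^M g_j(a_j^\top x),\tag{1}$$
which includes single-index models and neural networks with one hidden layer.

Cattaneo, Chandak and Klusowski (2024) showed that a greedy oblique tree of depth $H$ approximates such a function with squared error $O(1/H)$. The tree may have $2^H$ leaves, so the resulting risk bound is of order $1/\log n$. Their polynomial rate requires additional assumptions on the fitted tree itself. This leaves open whether the logarithm is intrinsic to greedy splitting. The concern is that an optimal split might cut a node mostly along irrelevant directions. Repeated cuts of this kind would exhaust the sample without localizing the coordinates $a_j^\top x$.

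In this paper, we rule out this behavior for every log-concave design and obtain a polynomial rate whose exponent does not depend on the dimension. Gaussian designs and uniform designs on convex bodies are both covered. The algorithm is the usual one, and it does not need to know $M$.

Section 2 defines the population and sample algorithms. Section 3 states the rates and the estimates behind them, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

### 1.1 Related work

The closest work on model (1) is Cattaneo et al. (2024), which extends the logarithmic rate of Klusowski and Tian (2024) for axis-aligned trees and additive models. Their faster rate assumes bounds on the leafwise total variations and on the leaf sizes. Zhan, Liu and Xia (2022) prove consistency of oblique trees and their ensembles. O'Reilly (2024) obtains polynomial rates for random oblique partitions whose directions are supplied in advance.

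A second line of work assumes *sufficient impurity decrease* (SID): on every cell, some split removes a fixed fraction of the variance (Chi et al., 2022; Mazumder and Wang, 2023). Chi (2025) proves polynomial rates under SID for sparse oblique splits, and verifies SID for linear functions, parities and certain step functions. We use that paper's sparse formulation and a version of its comparison between sample and population splits. Recent sharp rates for CART also rest on gain or structural conditions (Vu and Watson, 2026; Xu, Cai and Tan, 2026). SID can fail in model (1) even when $M=1$ (Example 1).

Several of our tools are classical. Square-root potentials for top-down trees appear in Kearns and Mansour (1999). The sets $\Gamma(\pi)$ below are Macbeath regions (see Bárány and Larman, 1988). Mixed differences that annihilate ridge sums are standard (Pinkus, 2015), as is the recovery of moments by tilting a hyperplane (Strichartz, 1982).

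### 1.2 Notation

The constants $C,c>0$ may change from line to line and depend only on $M$. We write $A\lesssim A'$ for $A\le CA'$, and $\asymp$ for two-sided bounds. Subscripts show any further dependence. The symbol $|\cdot|$ denotes the Euclidean norm or the volume, and $B$ is the closed unit ball. For an ellipsoid $E$, the set $LE$ is its dilation by $L$ about its center. Log-concave densities are taken to be upper semicontinuous.

We use John's ellipsoid theorem and the following facts (Brazitikos et al., 2014; Bobkov, 1996).

- **(F1)** Products and marginals of log-concave functions are log-concave.
- **(F2)** An isotropic log-concave density on $\mathbb R^k$ is at most $C_ke^{-c_k|z|}$. For $k=1$, its maximum lies in $[c,1]$.
- **(F3)** If a log-concave law on $\mathbb R$ has density $A$ and distribution function $F$, then $A\circ F^{-1}$ is concave on $(0,1)$.
- **(F4)** The $r$th root of the volume of parallel $r$-dimensional sections of a convex body is concave. Hence the largest section volume is comparable to the average one, with constants depending on the dimension.

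## 2 Greedy oblique trees

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, and let $f(x)=\mathbb E(Y\mid X=x)$. Write $P$ for the law of $X$. Let $\mathcal H_s$ be the set of halfspaces whose normals have at most $s$ nonzero entries.

### 2.1 Population algorithm

For a node $K$ and a halfspace $H$ with $q=P(H\mid K)$, the impurity decrease is
$$\Delta(K,H)=P(K)\frac{\operatorname{Cov}(f,\mathbf 1_H\mid K)^2}{q(1-q)},\qquad \Delta^*(K)=\sup_{H\in\mathcal H_s}\Delta(K,H),$$
with $0/0=0$. A finite tree is **$\tau$-greedy** if each of its splits satisfies $\Delta(K,H)\ge\Delta^*(K)/4>0$ and each leaf satisfies $\Delta^*(K)\le\tau$. The approximation error of a tree $T$ is
$$\mathcal E(T)=\sum_{\text{leaves }K}P(K)\operatorname{Var}(f\mid K).$$

### 2.2 Sample algorithm

Let $\widehat\Delta(K,H)$ be the decrease in the residual sum of squares, divided by $n$. At each node, choose any $H\in\mathcal H_s$ that attains at least half of the maximum of $\widehat\Delta(K,\cdot)$. Exact CART is a special case. Put
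$$\lambda=\big(s\log(np)/n\big)^{1/8}.$$
We consider both standard ways of selecting the tree size.

1. *Early stopping.* Carry out the chosen split only if $\widehat\Delta>\lambda$.
2. *Pruning.* Grow the tree while $\widehat\Delta>0$. Then select the subtree that minimizes the mean squared training error plus $\lambda^2$ times the number of leaves.

In both cases, $\widehat f$ predicts the sample mean of the leaf.

## 3 Analysis of greedy oblique trees

### 3.1 Convergence rates

**Condition 1.** The vector $X$ has a log-concave density on $\mathbb R^p$, and $|Y|\le1$.

**Condition 2.** Equation (1) holds on the support of $X$. The total variations of $g_1,\dots,g_M$ sum to at most $V_0$, where $V_0\ge1$. The vectors $a_j$ are nonzero and are supported on a common set of at most $s$ coordinates.

The support requirement is vacuous when $s=p$. Condition 2 covers networks of $M$ sigmoid or threshold neurons. It also covers ReLU neurons when $X$ is bounded.

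**Theorem 1.** *Under Conditions 1 and 2, every $\tau$-greedy tree $T$ with $0<\tau\le1$ satisfies $\mathcal E(T)\le CV_0^2\tau^{c}$.*

**Theorem 2.** *For each $M$ there are $C_M,c_M>0$ with the following property. Under Conditions 1 and 2, for all $p\ge s\ge1$ and $n\ge3$, both estimators of Section 2.2 satisfy*
$$\mathbb E\|\widehat f-f\|^2_{L^2(P)}\le C_MV_0^2\Big(\frac{s\log(np)}{n}\Big)^{c_M}.$$

The constants do not involve the covariance of $X$ or the angles between the $a_j$. For fixed $M$ and $V_0$, accuracy $\varepsilon$ therefore requires a sample that is polynomial in $1/\varepsilon$, nearly linear in $s$, and nearly logarithmic in $p$.

The first example shows that Theorem 2 does not follow from SID. The second shows that the exponent must depend on $M$. Both are verified in Section B.4.

**Example 1.** Let $X$ be uniform on $[0,1]$. Take disjoint intervals $I_i$, $i\ge2$, with concentric subintervals $J_i$ of length $|I_i|/i$. Then $f=\sum_i2^{-i}\mathbf 1_{J_i}$ satisfies Condition 2 with $M=1$. No split removes more than a fraction $11/i$ of the variance on $I_i$.

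**Example 2.** Let $X$ be uniform on $[0,1]^M$ and let $f(x)=|x|^2/M$. Every tree with at most $n$ leaves has $\mathcal E(T)\gtrsim n^{-4/M}$. Hence $c_M\le4/M$.

### 3.2 Nearly optimal splits are informative

At a single node, only the $M$ ridge coordinates and the direction of the split matter. This leads to the following setting, which is invariant under affine changes of coordinates.

**Condition 3.** The function $\mu$ is a log-concave probability density on $\mathbb R^k$, where $k\le M+1$. The affine functions $\ell_1,\dots,\ell_M$ are nonconstant, and $G=\sum_jg_j\circ\ell_j$ with each $g_j$ bounded and Borel. For every halfspace $H$ whose normal lies in the span $V$ of the $\nabla\ell_j$,
$$\Big|\int_HG\mu\Big|\le\sqrt{\mu(H)}.\tag{2}$$

We write $\Pi$ for the orthogonal projection onto $V$.

**Proposition 1.** *There is $\theta=\theta(M)\in(0,1/2]$ with the following property. Assume Condition 3, with $\int G\mu=0$ and the $\nabla\ell_j$ linearly independent. Let $H$ be any halfspace with $q=\mu(H)\in(0,1/2]$ and $|\int_HG\mu|\ge\sqrt q/8$. Let $\bar\mu,\nu,\nu'$ be the densities of $(\ell_1,\dots,\ell_M)$ under $\mu$, $\mu(\cdot\mid H)$ and $\mu(\cdot\mid H^c)$. Then*
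$$q^{1-\theta}\int\sqrt\nu+(1-q)^{1-\theta}\int\sqrt{\nu'}\le\int\sqrt{\bar\mu}.\tag{3}$$

With $\theta=0$, inequality (3) holds for every split by concavity. With $\theta>0$, it fails for any split that is independent of the ridge coordinates. It says that the mass lost in a nearly optimal split is paid for by localizing those coordinates.

### 3.3 Local estimates for ridge sums

The terms of $G$ may cancel, especially in thin nodes where their directions become nearly parallel. We therefore estimate $G$ as a whole against local test functions.

Let $A_j$ be the density of $\ell_j$ under $\mu$. Let $T_j(x)$ be the smaller of the two masses cut off by the hyperplane $\{\ell_j=\ell_j(x)\}$, and put $R_j(x)=T_j(x)/A_j(\ell_j(x))$. Let $b_j(Q)$ be the length of $\ell_j(Q)$.

A **patch** is a pair $\pi=(E,m)$, where $E$ is an ellipsoid and $\mu\ge m>0$ on $E$. Let $x$ be the center of $E$, and define
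$$\Gamma(\pi)=\{v:\mu(x\pm v)\ge m/e\},\qquad u(\pi)=m|\Gamma(\pi)|,\qquad \alpha(\pi)=m|E|\max_j\Big(1+\frac{R_j(x)}{b_j(E)}\Big).$$
The set $\Gamma(\pi)$ is convex and symmetric, so
$$u(\pi)\le2e\,\mu(H)\quad\text{for every halfspace }H\ni x.\tag{4}$$

Put $\gamma=1/(2M+2)$. For $0<\kappa\le\gamma/2$, define the weights
$$\omega_\kappa(\pi)=\alpha(\pi)^{(1-\gamma)/2}u(\pi)^\kappa,\qquad w_\kappa(Q)=\sup\{\omega_\kappa(\pi):E\subseteq Q\}.$$
We omit the subscript when $\kappa=\gamma/2$.

We use two kinds of test functions. In coordinates where $E=B$, let
$$N(\pi)=\sup\Big\{\Big|m\int G\varphi\Big|:\operatorname{supp}\varphi\subseteq B/2,\ \|\varphi\|_{C^3}\le1\Big\}.$$
For $\chi\in C^2$ supported in a closed convex set $Q$, let $\|\chi\|_Q$ be the supremum of $|\chi|$, $|\partial_v\chi|$ and $|\partial_v\partial_{v'}\chi|$ over $v,v'\in Q-Q$. All these quantities are affine invariant, with $m$ transforming as a density.

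**Proposition 2.** *Assume Condition 3. Let $\Omega$ be closed and convex, and suppose $N(\pi)\le N_0\omega_\kappa(\pi)$ for every patch in $\Omega$. If $\chi$ is supported in $Q$ and $Q+Q-Q\subseteq\Omega$, then*
$$\Big|\int G\chi\mu\Big|\lesssim_\kappa N_0\|\chi\|_Q\,w_\kappa(Q).$$

**Proposition 3.** *There is $c_1=c_1(M)>0$ such that, under Condition 3, every patch with center $x$ satisfies*
$$N(\pi)\lesssim\Big(\frac{u(\pi)}{\min_jT_j(x)}\Big)^{c_1}\omega(\pi).$$

By (4), we may decrease $c_1$ freely, and in particular $N(\pi)\lesssim\omega(\pi)$. The two propositions together give
$$\Big|\int G\chi\mu\Big|\lesssim\|\chi\|_Q\,w(Q)\quad\text{whenever }\operatorname{supp}\chi\subseteq Q.\tag{5}$$

## 4 Discussion

Greedy oblique trees learn finite sums of ridge functions under log-concave designs at a polynomial rate with a dimension-free exponent. The result has three limitations. First, the exponent from our proof is small, and we do not determine the best one. Second, the theorem concerns a fixed number of ridge terms. Example 2 excludes an exponent that is uniform in both $M$ and $p$, but we do not address infinite ridge expansions in a fixed dimension. Third, the result is statistical. It does not address the cost of finding a split within a factor of two of the optimum.

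---

# Supplementary Material

The logical order is Section C, then Propositions 2, 3 and 1, then Theorems 1 and 2.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

Dividing $f$ by $V_0$, we may assume $V_0=1$. Rescale the $a_j$ so that each $a_j^\top X$ has variance one. Put $\sigma_K^2=\Delta^*(K)/P(K)$. As in Cattaneo et al. (2024),
$$\operatorname{Var}(f\mid K)=\sum_j\int\operatorname{Cov}\big(f,\mathbf 1\{a_j^\top X>t\}\mid K\big)\,dg_j(t)\le\sigma_K/2.\tag{A.1}$$

Let $\varepsilon=\tau^{\theta/(2M+2)}$ and $\delta=\varepsilon^3$. Take $\xi$ uniform on $[-1,1]^M$ and independent of $X$. Set $U_j=a_j^\top X+\delta\xi_j$ and $F=\sum_jg_j(U_j)$. Then $|F-f|\le1$, and (F2) gives $\mathbb E(F-f)^2\le\delta$.

Let $\bar\mu_K$ be the density of $U$ given $X\in K$, and define
$$\Phi(K)=P(K)^{1-\theta}\int\sqrt{\bar\mu_K}.$$
Since $\bar\mu_K\le(2\delta)^{-M}$, we have $\Phi(K)\ge(2\delta)^{M/2}P(K)^{1-\theta}$. Also $\Phi(\mathbb R^p)\lesssim1$, by (F2) and the Cauchy–Schwarz inequality with weight $\prod_j(1+(u_j-\mathbb EU_j)^2)$.

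Call $K$ *active* if $\operatorname{Var}(f\mid K)\ge\varepsilon$ and $\mathbb E((F-f)^2\mid K)\le(\varepsilon/10)^2$. We claim that the children of an active internal node satisfy
$$\Phi(K_1)+\Phi(K_2)\le\Phi(K).\tag{A.2}$$

Let $H=\{h\ge0\}$ be the smaller side of the split, with $h$ affine. The node $K$ is convex, so $(U,h(X))$ has a log-concave density $\mu$ on $\mathbb R^{M+1}$ given $X\in K$. Put $G=(F-\mathbb E(F\mid K))/(2\sigma_K)$. By (A.1) we have $\sigma_K\ge2\varepsilon$, so every event $S$ satisfies
$$|\operatorname{Cov}(F-f,\mathbf 1_S\mid K)|\le\tfrac1{20}\sigma_K\sqrt{\mathbb P(S\mid K)}.$$

Suppose $S$ is a halfspace in $U$. For each fixed $\xi$, it is either trivial or a member of $\mathcal H_s$. Jensen's inequality then gives $|\operatorname{Cov}(f,\mathbf 1_S\mid K)|\le\sigma_K\sqrt{\mathbb P(S\mid K)}$, so (2) holds. The chosen split has $|\operatorname{Cov}(f,\mathbf 1_H\mid K)|\ge\sigma_K\sqrt{q/8}$, and hence $|\int_HG\mu|\ge\sqrt q/8$. Proposition 1 now gives (A.2).

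Cut each path of $T$ at its first inactive node, and let $\mathcal P$ be the resulting partition. By (A.2),
$$\sum_{K\in\mathcal P}P(K)^{1-\theta}\lesssim\delta^{-M/2}.$$
Refinement can only decrease the approximation error, so it suffices to bound the error of $\mathcal P$. Its cells are of three types.

- Cells with variance below $\varepsilon$ contribute at most $\varepsilon$.
- The other inactive cells have total mass at most $100\delta/\varepsilon^2=100\varepsilon$.
- Active cells are leaves of $T$, so (A.1) gives $P(K)\le\tau/\varepsilon^2$. Their total mass is at most $C(\tau/\varepsilon^2)^\theta\delta^{-M/2}\le C\varepsilon$.

All conditional variances are at most one, so $\mathcal E(T)\lesssim\varepsilon$. ∎

### A.2 Proof of Theorem 2

We may assume that $\lambda$ is below a small absolute constant, since the risk is at most $4$. The class $\mathcal H_s$ cuts out at most $p^s(n+1)^{s+1}$ subsets of $n$ points. By symmetrization and the bounded differences inequality, with probability at least $1-1/n$,
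$$|P_n\mathbf 1_K-P(K)|\vee|P_n(Y\mathbf 1_K)-\mathbb E(f\mathbf 1_K)|\le\rho:=C\lambda^3$$
for all intersections $K$ of at most $\lambda^{-2}+1$ members of $\mathcal H_s$. Here $P_n$ is the empirical average. We work on this event.

Each split of the stopped tree $T_\lambda$ reduces the training error by more than $\lambda$, so it has at most $\lambda^{-1}+1$ leaves. Comparing the pruned tree with the root shows that it has at most $\lambda^{-2}+1$ leaves.

The map $(a,b)\mapsto a^2/b$ changes by at most $3\rho$ on $\{|a|\le b\}$ when each argument changes by at most $\rho$. Hence $|\widehat\Delta-\Delta|\le9\rho\le\lambda/4$ for every candidate split at every node of $T_\lambda$.

An executed split with empirical decrease $D>\lambda$ thus has $\Delta\ge3D/4$, while $\Delta^*\le9D/4$. Each leaf has $\Delta^*\le3\lambda$. So $T_\lambda$ is $3\lambda$-greedy, and Theorem 1 gives $\mathcal E(T_\lambda)\lesssim V_0^2\lambda^c$.

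For a tree $T$ with at most $\lambda^{-2}+1$ leaves, the training error equals $\mathcal E(T)+P_nY^2-\mathbb Ef^2$ up to $O(\lambda)$. Since $T_\lambda$ is a candidate for pruning, the pruned tree has approximation error at most $\mathcal E(T_\lambda)+C\lambda$.

Finally, each leaf of either tree satisfies $P(K)\,|\widehat f-\mathbb E(f\mid K)|\le2\rho$ on $K$. The estimation error is therefore at most $4\rho(\lambda^{-2}+1)\lesssim\lambda$. The exceptional event contributes at most $4/n$. ∎

## B Proofs of Propositions and Examples

### B.1 Proof of Proposition 1

Inequality (3) is invariant under linear changes of the ridge coordinates, so we identify them with $\Pi z$. We take $H$ closed.

**Step 1: Slabs parallel to the split.** Use coordinates in which the patch $\pi_H$ of Lemma 2 is $(B,m)$. Then $m\asymp u(\pi_H)\asymp q$. Let $h$ be the signed distance to $\partial H$, positive inside $H$.

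Suppose a ray from the origin leaves $H$ at a distance larger than a suitable constant. By Lemma 2 and log-concavity, $\mu(z)\le me^{-|z|/(4k)}$ on the rest of the ray. This implies $h(0)\lesssim1$, because otherwise $\mu(H^c)<q$.

Call $H$ *transversal* if $\nabla h$ is at distance at least $\vartheta$ from both unit normals of every $\ell_j$, where $\vartheta$ is a small constant. If this fails for a unit normal $v$, put $S=\{v^\top z\ge0\}$. This set contains half of $B$, and rays in $S$ leave $H$ only at distance at least $1/\vartheta$. For small $\vartheta$, we get $\mu(S\setminus H)\le\mu(S\cap H)/3$. Thus a nontransversal $H$ admits a set $S$ with
$$\nu(S)\gtrsim1,\qquad\bar\mu(S)\le\tfrac43q\,\nu(S).\tag{B.1}$$

For $t\in(5/4)^{\mathbb Z}$, let $Q_t=\{t\le h\le3t/2\}$. Write $\mathbf 1\{h>0\}=\sum_t\chi_t$, where $\chi_t$ is a fixed smooth function of $h/t$ supported in $Q_t$. Then $\|\chi_t\|_{Q_t}\lesssim1$. We claim that for transversal $H$,
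$$w_\kappa(Q_t)\lesssim\min(t^{1/4},e^{-ct})\,w_\kappa(H).\tag{B.2}$$

For $t\ge1$, this follows from Lemma 2. For $t<1$, let $\pi'=(E',m')$ be a patch in $Q_t$ with center $x'$, and let $D=\log_+(m/m')$. Then $E'\subseteq C(1+D)B$. Normalize each $\ell_j$ to have a unit gradient. Transversality bounds the sections of $E'$, giving $|E'|/b_j(E')\lesssim t(1+D)^k$. Lemma 1 gives $b_j(E')+R_j(x')\lesssim(1+D)(1+R_j(0))$. Hence $\alpha(\pi')\lesssim t\,\alpha(\pi_H)$. Since $u(\pi')\lesssim q$, this proves (B.2).

**Step 2: Small $q$.** Take $c_1\le\gamma/28$ in Proposition 3, and let $\theta_1=\min(c_1/8,\,1/(256k))$. Suppose that (3) fails with $\theta=\theta_1$. We show that $q$ is bounded below.

Temporarily put $\mu$ in isotropic position. We have
$$(1-q)^{1-\theta}\sqrt{\nu'}\le\sqrt{\bar\mu-q\nu}\le\sqrt{\bar\mu}-\frac{q\nu}{2\sqrt{\bar\mu}}.$$
So the failure of (3), together with $\bar\mu\lesssim1$, gives
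$$1\lesssim\int\frac{\nu}{\sqrt{\bar\mu}}\le2q^{-\theta}\int\sqrt\nu.$$
Taking midpoints with the mode of $\nu$ shows that $\int\sqrt\nu\le2^M\|\nu\|_\infty^{-1/2}$. The bound $\nu(y)\lesssim e^{-c|y|}/q$ shows that $\int\sqrt\nu\lesssim\log^M(1/q)$. Therefore
$$\|\nu\|_\infty\lesssim q^{-2\theta},\qquad\int\nu/\sqrt{\bar\mu}\lesssim q^{-2\theta}.$$

Split any set $S$ according to whether $\bar\mu\le\bar\mu(S)^{1/2}$. The two bounds above give
$$\nu(S)\lesssim q^{-2\theta}\bar\mu(S)^{1/4}.\tag{B.3}$$
For small $q$, this contradicts (B.1), so $H$ is transversal.

The bound on $\|\nu\|_\infty$ and the tail bound also show that the one-dimensional marginal densities of $\nu$ are at most $Cq^{-3\theta}$. By Lemma 1(a), $\alpha(\pi_H)\lesssim q^{1-3\theta}$. Hence
$$w(H)\lesssim q^{1/2-2\theta},\qquad w_{\gamma/4}(H)\asymp q^{-\gamma/4}w(H).\tag{B.4}$$

Return to the coordinates of Step 1. Put $t_0=q^{1/(16k)}$ and $\Omega=\{h\ge t_0/2\}$. Consider a patch $\pi=(E,m')$ in $\Omega$ with center $x$, and write $u=u(\pi)$ and $D=\log_+(m/m')$.

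If $v\in\Gamma(\pi)$, one of the points $x\pm v$ lies in $H$. Lemma 2 then gives $|v|\lesssim1+D$. It follows that
$$u/q\lesssim e^{-D}(1+D)^k\lesssim(1+D)^{-k},\qquad x+\frac{ct_0}{1+D}\Gamma(\pi)\subseteq H.$$
Thus every halfspace $S$ containing $x$ has $\mu(S\cap H)/q\gtrsim t_0^k(u/q)^2$. By (B.3),
$$T_j(x)\gtrsim q^{8\theta}t_0^{4k}(u/q)^8\ge q^{1/2}(u/q)^8\quad\text{for all }j.$$
Since $u\lesssim q$, Proposition 3 yields
$$N(\pi)\lesssim q^{c_1/2}(q/u)^{7c_1}\omega(\pi)\lesssim q^{c_1/2+\gamma/4}\,\omega_{\gamma/4}(\pi).$$

Apply Proposition 2 with $\kappa=\gamma/4$ to the slabs with $t\ge t_0$, and apply (5) to the other slabs. By (B.2) and (B.4),
$$\Big|\int_HG\mu\Big|\lesssim\big(q^{c_1/2}+t_0^{1/4}\big)q^{1/2-2\theta}\lesssim q^{1/2+c}.$$
This contradicts the hypothesis when $q$ is small. So there is $q_0=q_0(M)>0$ such that (3) holds for all $q\le q_0$ and $\theta\le\theta_1$.

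**Step 3: The range $q\ge q_0$.** Let $\eta=\|\nu-\bar\mu\|_1$. We first show that $\eta\ge\eta_0(M)>0$. If $H$ is not transversal, this follows from (B.1). Otherwise, apply Lemma 4 with $Q=\Omega=\mathbb R^k$ and use its partition of unity in
$$\int_HG\mu=\int G(\mathbf 1_H-q)\mu.$$

Lemma 1(a) and (4) give $w(\mathbb R^k)\lesssim1$. Monotonicity gives $w(Z_i\cap Q_t)\le\sqrt{w(Z_i)w(Q_t)}$. So by (5) and (B.2), the functions $\zeta_i$ contribute at most $C\varepsilon$. Fix $\varepsilon$ so that this is below $\sqrt{q_0}/16$.

For each bump, $\bar\mu$ is at least some constant $c'$ on the balls $\Pi(o_j+3rB/4)$. The convex set $\{\nu\ge c'/2\}$ misses a volume of at most $2\eta/c'$ in each of these balls. When $\eta$ is small, it therefore contains $\Pi(o_j+rB/2)$. Lemma 3, applied to $q\nu$ and $q\bar\mu$, bounds the total contribution of the bumps by $C\sqrt\eta$. Since $|\int_HG\mu|\ge\sqrt{q_0}/8$, we conclude that $\eta\ge\eta_0$.

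Finally, in isotropic position,
$$\int\Big(\sqrt{\bar\mu}-q\sqrt\nu-(1-q)\sqrt{\nu'}\Big)\ge\int\frac{q(\sqrt\nu-\sqrt{\bar\mu})^2}{2\sqrt{\bar\mu}}\gtrsim q_0\eta_0^2,\qquad\int\sqrt{\bar\mu}\lesssim1.$$
The left side of (3) is thus at most $q_0^{-\theta}(1-c)\int\sqrt{\bar\mu}$. A sufficiently small $\theta\le\theta_1$ completes the proof. ∎

### B.2 Proof of Proposition 2

Let $\mathcal D$ be the supremum of $|\int G\chi\mu|/(\|\chi\|_Qw_\kappa(Q))$ over the admissible pairs with $\mu(Q)>0$. Lemma 2 gives $\mathcal D\lesssim\|G\|_\infty<\infty$.

Fix a pair with $\|\chi\|_Q=1$, and use coordinates in which $\pi_Q=(B,m)$. Split $\chi$ by a unit-scale partition of unity. By Lemma 2, the pieces at distance more than $R$ from the origin contribute at most $\mathcal Dw_\kappa(Q)/4$, for a large constant $R$. The remaining pieces sum to a function $\chi_0$ supported in $Q_0=Q\cap2RB$, with $\|\chi_0\|_{Q_0}\lesssim R^2$.

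Now apply Lemma 4. Each function $\chi_0\zeta_i$ is admissible on $Q_0\cap Z_i$. Together they contribute at most $CR^2\varepsilon\mathcal Dw_\kappa(Q)$. This is at most $\mathcal Dw_\kappa(Q)/4$ for a small constant $\varepsilon$.

It remains to treat the bumps. On the ball $(A+2R)B$, write $\chi_0=\chi_1-\chi_2$, where each $\chi_i$ is concave with values in $[1,C_\kappa]$. This is done by adding a large concave quadratic. Since $m\le\mu\le em$ on $B$, log-concavity gives $\mu(z)\le me^{1+|z|}$ everywhere. Restrict $\chi_i\mu$ to the ball and take its marginal $\rho_i$ on $V$. These functions satisfy the hypotheses of Lemma 3, so the bumps contribute at most $C_\kappa N_0w_\kappa(Q)$.

Thus $\mathcal D\le\mathcal D/2+C_\kappa N_0$. ∎

### B.3 Proof of Proposition 3

Put $\bar N=\sup_\pi N(\pi)/\omega(\pi)$. It is finite, because $\omega(\pi)\ge m|E|$. Fix a patch $\pi=(B,m)$, a function $\varphi$ as in the definition of $N(\pi)$, and a large number $L$.

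Call $j$ *free* if there is $v_j\perp\nabla\ell_j$ satisfying one of the following:

- (i) $|v_j|=L$ and $\mu(v_j)\ge m/e$;
- (ii) $|v_j|\le L$ and $\mu(v_j)\ge L^{16M}m$.

**Step 1: Every index is free.** We show that
$$N(\pi)\lesssim L^{-1/4}\bar N\omega(\pi).\tag{B.5}$$
Let $\beta_1,\dots,\beta_M$ be independent with a fixed smooth density on $I=[\frac1{8M},\frac1{4M}]$. For nonempty $S\subseteq\{1,\dots,M\}$, put $\varphi_S(z)=\mathbb E\varphi(z-\sum_{j\in S}\beta_jv_j)$. By identity (C.1), $\int G\varphi$ is a signed sum of the integrals $\int G\varphi_S$.

The function $\varphi_S$ is supported in $Q_S=B/2+\sum_{j\in S}Iv_j$. Derivatives along $B$ can be placed on $\varphi$, and derivatives along $v_j$ on the density of $\beta_j$. So its derivatives of order at most three along $Q_S-Q_S$ are bounded by
$$C\Big|\Big\{\beta\in I^S:z-\sum_{j\in S}\beta_jv_j\in B/2\Big\}\Big|\lesssim|Q_S|^{-1},$$
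where the last step uses (F4).

The set $Q_S+(Q_S-Q_S)/6$ is contained in $\frac23B+\sum_{j\in S}[\frac1{16M},\frac1{3M}]v_j$. By log-concavity, $\mu\ge m'$ there. Here $m'=Lm/e$ if $S$ contains an index of type (ii), and $m'=m/e$ otherwise. In both cases, $m'|Q_S|\gtrsim Lm$.

Split $\varphi_S$ into $O(1)$ pieces on patches $(E',m')$, where each $E'$ is a small homothet of the John ellipsoid of $Q_S$. Lemma 1(b), with $U=B+\sum_{j\in S}[0,v_j]$, gives
$$\Big|m\int G\varphi_S\Big|\lesssim\frac m{m'|Q_S|}\Big(\frac{m'|Q_S|}m\Big)^{1/2}L^{1/4}\bar N\omega(\pi).$$
This proves (B.5).

**Step 2: Geometry when some $j$ is not free.** Write $z=(t,y)$, where $t$ is the coordinate along $\nabla\ell_j$. Log-concavity along rays gives
$$\mu(0,y)\le eL^{16M}m\,e^{-|y|/L}.$$
Let $[-d_-,d_+]$ be the range of $t$ on the convex body $\{\mu\ge m/e\}$. After a reflection, $1\le d_+\le d_-$.

Take a point $(-d_-,y_-)$ of this body. Its segment to $(1,0)$ crosses $\{t=0\}$, so $|y_-|\le2Ld_-$. Apply the shear that fixes $\{t=0\}$ and moves this point to $(-d_-,0)$. Join $(t,y)$ to $(-d_-,0)$ when $t\ge0$, and to the image of $(1,0)$ when $t\le0$. Log-concavity gives
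$$\mu(t,y)\lesssim L^{32M}me^{-|y|/L}\quad(0\le t\le d_+),\qquad\mu(t,y)\le me^{C_L(1+|t|)-|y|/L}\quad(t\le0).\tag{B.6}$$
For large $L$, the part of the body with $t\ge0$ therefore lies in $\{|y|\le L^2\}$. Using rays from the origin again,
$$\mu(t,y)\lesssim L^{32M}m\exp\big(-\max(t/d_+,\,|y|/L^2)\big)\qquad(t\ge0).\tag{B.7}$$

The body contains the unit disc of $\{t=0\}$, the point $(-d_+,0)$, and a point $(d_+,y)$ with $|y|\le L^2$. So $\Gamma(\pi)$ contains this disc and the points $(\pm d_+/(2L^2),0)$. Together with (B.7), this gives
$$u(\pi)\gtrsim md_+/L^2,\qquad T_j(0)\lesssim L^Cu(\pi).\tag{B.8}$$
The marginal density of $t$ at zero is $O_L(m)$. By (4) and (B.8), $R_j(0)/b_j(B)\gtrsim_Ld_+$, and so $\alpha(\pi)\gtrsim_Lmd_+$.

Let $W=\{t\ge-2-\eta_1|y|\}$, where $\eta_1=\eta_1(L)\le1$ is small. By (B.6) and (B.7),
$$\mu(W)\lesssim_Lmd_+\lesssim_L\min\big(u(\pi),\alpha(\pi)\big)\le\omega(\pi)^2.\tag{B.9}$$

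**Step 3: Some $j$ is not free, and $V=\mathbb R^k$.** We show that
$$N(\pi)\le(\bar N/2+C_L)\,\omega(\pi).\tag{B.10}$$

We first need a bound for error terms. Let $\Lambda\ge1$, and let $\chi$ be supported in $W\cap\{t\le\Lambda(2+|y|)\}$. For a small $c_L>0$, put
$$[\chi]_\Lambda=\sup_{t,y}\ e^{-c_L|y|}\max_{i+|\beta|\le2}\Lambda^i|\partial_t^i\partial_y^\beta\chi|.$$
We claim that
$$\Big|\int G\chi\mu\Big|\lesssim_L\Lambda^{3/4}[\chi]_\Lambda\,\bar N\omega(\pi).\tag{B.11}$$

To see this, split $\chi$ by a unit-scale partition of unity in $y$, indexed by $a\in\mathbb Z^{k-1}$. The piece at $a$ is supported in a box $Q_a$ of $t$-length $O(\Lambda(1+|a|))$. Its norm on $Q_a$ is $O((1+|a|)^2e^{c_L|a|}[\chi]_\Lambda)$. By (B.6) and (B.7), the supremum of $\mu/m$ on $Q_a$ decays exponentially in $|a|$. For small $c_L$, Lemma 1(b) therefore gives $w(Q_a)\lesssim_L\Lambda^{3/4}e^{-2c_L|a|}\omega(\pi)$. Summing Proposition 2 over $a$ proves (B.11).

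We now approximate $m\varphi$ by $\mu$ times a sum of ridge functions. There are four approximations. Each changes the integral against $G$ by at most $\bar N\omega(\pi)/8$.

*(a) Introducing the density.* The function $l=\log(\mu/m)$ is concave, with values in $[0,C_L]$ on the original ball $B$. Let $l_\varepsilon$ be its mollification at scale $\varepsilon$, and put $\chi=\varphi e^{-l_\varepsilon}$. Then $m\varphi-\chi\mu=m\varphi(1-e^{l-l_\varepsilon})$ has $L^1$ norm $O_L(m\varepsilon)$.

A $C^2$ function of $(z,l,l_\varepsilon)$ on a compact convex set is a difference of two positive concave functions that increase in the last two arguments. Hence, on $3B/4$, this error is $m$ times a difference of concave functions with values in $[1,C_L]$. Cover $B/2$ by bumps and apply Lemma 3 with $o_j=o$ and $r=1/8$. The error contributes $O_L(\sqrt\varepsilon)\bar N\omega(\pi)$. Fix a small $\varepsilon$. Then $\chi$ ranges over a bounded subset of $C^3$, with bounded support inside $\{|t|\le1/2\}$.

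*(b) Polynomials in $y$.* Finite sums of terms $y^\beta\psi(t)$, with $\psi\in C_c^\infty(-1,1)$, approximate $\chi$ in the norm $[\cdot]_1$. Indeed, a continuous functional on the closure of $C_c^\infty$ in this norm is a sum of derivatives of measures with an exponential moment in $y$. Suppose it annihilates all these terms. Its value at $e^{i\xi^\top y}\psi(t)$ is real analytic in $\xi$ with zero Taylor series, so it vanishes. The functional then annihilates $\chi$, and the Hahn–Banach theorem gives the approximation.

The possible functions $\chi$ form a precompact set in this norm. So a finite list of approximants, depending only on $L$ and $M$, makes the error in (B.11) small enough.

*(c) Removing moments.* For each term $y^\beta\psi(t)$ in the list, put
$$\psi_\Lambda(t)=\sum_{i<|\beta|}\Big(\int r^i\psi(r)\,dr\Big)\Lambda^{-1-i}\psi_i(t/\Lambda).$$
Here the fixed functions $\psi_i\in C_c^\infty(1,2)$ are dual to the monomials of degree below $|\beta|$. Then $[y^\beta\psi_\Lambda]_\Lambda=O_L(1/\Lambda)$. By (B.11), subtracting these terms costs $O_L(\Lambda^{-1/4})\bar N\omega(\pi)$. Fix a large $\Lambda$. The moments of $\psi-\psi_\Lambda$ of order below $|\beta|$ vanish, so $\psi-\psi_\Lambda=\Psi^{(|\beta|)}$ for a smooth $\Psi$ supported in $[-1,2\Lambda]$.

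*(d) Tilting.* We have
$$y^\beta\Psi^{(|\beta|)}(t)=\partial_v^\beta\,\Psi(t+v^\top y)\big|_{v=0}.$$
The corresponding difference quotients converge in $[\cdot]_\Lambda$. Fix a step small enough for (B.11), using only points $v$ with $|v|\le\eta_1$.

What remains is a combination of functions $\Psi(t+v^\top y)$, with number and coefficients bounded in terms of $L$ and $M$. Each of them equals $\int\Psi'(r)\mathbf 1\{t+v^\top y\ge r\}\,dr$, and these halfspaces lie in $W$. By (2) and (B.9), they contribute at most $C_L\omega(\pi)$. This proves (B.10).

Now fix $L$ so that the coefficient of $\bar N\omega(\pi)$ in (B.5) is at most $1/2$. Then (B.5) and (B.10) give $\bar N\lesssim1$ whenever $V=\mathbb R^k$.

**Step 4: General $V$.** Suppose that some $j$ is not free, and use the coordinates before the shear. The marginal of $\mu$ on $V$ satisfies Condition 3, and it is at least $cm$ on $\frac34\Pi B$. Split the marginal of $\varphi$ into $O(1)$ test functions on balls of radius $1/4$ centered in $\Pi B/2$.

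With level $cm$, these balls are patches $\pi'$ for the marginal density. Lemma 1(a) gives $\alpha(\pi')\lesssim\alpha(\pi)$. By (4) and (B.9), $u(\pi')\lesssim\mu(W)\lesssim_Lu(\pi)$. The case already proved thus gives $N(\pi)\lesssim_L\omega(\pi)$. Together with (B.5), this shows that $\bar N\lesssim1$ in general.

Finally, let $L$ vary. If $\min_jT_j(0)>CL^Cu(\pi)$, then every index is free by (B.8), and (B.5) gives $N(\pi)\lesssim L^{-1/4}\omega(\pi)$. Taking $L$ to be a small power of $\min_jT_j(0)/u(\pi)$, when this ratio is large, completes the proof. ∎

### B.4 Proofs for Examples 1 and 2

In Example 1, the variance on $I_i$ is at least $4^{-i}/(2i)$. Let $q$ be the smaller fraction of a split. If $q\le1/4$, the smaller side misses $J_i$, and the covariance has absolute value $2^{-i}q/i$. Otherwise, it is at most $2^{-i}/i$. In both cases, the variance removed is at most $\frac{16}3\,4^{-i}/i^2$.

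In Example 2, write $x=x_0+Az$, where the leaf $K$ corresponds to a body between $B$ and $MB$. Norms on quadratic polynomials modulo constants are equivalent. Hence $\operatorname{Var}(f\mid K)\gtrsim\|A^\top A\|^2\gtrsim|K|^{4/M}$. By convexity, $\sum_K|K|^{1+4/M}\ge n^{-4/M}$. ∎

## C Auxiliary Lemmas

Condition 3 is assumed throughout this section. If $v_j\perp\nabla\ell_j$ for each $j$, then
$$\sum_{S\subseteq\{1,\dots,M\}}(-1)^{|S|}\,G\Big(z+\sum_{j\in S}v_j\Big)=0,\tag{C.1}$$
because the difference along $v_j$ annihilates the $j$th term of $G$.

### C.1 Statement and proof of Lemma 1

**Lemma 1.** *(a) The function $R_j$ is $2$-Lipschitz in $\ell_j$ and is at most $1/\|A_j\|_\infty$. Consequently, a patch in a set $Q$ satisfies*
$$\alpha(\pi)\le\mu(Q)+\max_j\|A_j^Q\|_\infty/\|A_j\|_\infty,$$
*where $A_j^Q$ is the density of $\ell_j$ under $\mathbf 1_Q\mu$.*

*(b) Let $\pi=(E,m)$ and $\pi'=(E',m')$ be patches, and put $D=\log_+(m/m')$. Suppose $E\cup E'\subseteq U\subseteq LE$ with $U$ convex. Then*
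$$\alpha(\pi')\lesssim\frac{m'|U|}{m|E|}\alpha(\pi),\qquad\Gamma(\pi')\subseteq(L+1+D)\,\Gamma(\pi).$$
*In particular,*
$$\omega(\pi')\lesssim\Big(\frac{m'|U|}{m|E|}\Big)^{1/2}(L+1+D)^{1/4}\,\omega(\pi).$$

*Proof.* (a) Let $F$ be the distribution function of $\ell_j$, and let $I=A_j\circ F^{-1}$. By (F3),
$$I(r)\ge\min(r,1-r)\|A_j\|_\infty,\qquad-\frac1{1-r}\le\frac{I'(r)}{I(r)}\le\frac1r.$$
The first inequality bounds $R_j$. Below the median, $R_j'=1-FI'(F)/I(F)\in[0,2]$ almost everywhere. The other side is symmetric. The bound on $\alpha$ follows from $m|E|/b_j(E)\le\|A_j^Q\|_\infty$.

(b) Let $x$ and $x'$ be the centers. By (F4), $|E'|/b_j(E')\lesssim|U|/b_j(U)$. By part (a), $b_j(E')+R_j(x')\le3b_j(U)+R_j(x)$. Since $b_j(U)\ge b_j(E)$, the bound on $\alpha$ follows.

The point $x$ is a convex combination of $x'$, with weight $\beta=1/(L+1)$, and a point of $E$. So each $v\in\Gamma(\pi')$ satisfies $\mu(x\pm\beta v)\ge me^{-\beta(1+D)}$. Since $\mu(x)\ge m$, log-concavity gives $v/\max(L+1,1+D)\in\Gamma(\pi)$. The last claim uses $k\gamma/2\le1/4$. ∎

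### C.2 Statement and proof of Lemma 2

**Lemma 2.** *Every closed convex set $Q$ with $\mu(Q)>0$ contains a patch $\pi_Q$ with the following properties, stated in coordinates where $\pi_Q=(B,m)$.*

1. *On $Q$, we have $\mu\le em$ and $\mu(z)\lesssim me^{-|z|/(2k)}$.*
2. *A patch $\pi'=(E',m')$ in $Q$, with $D=\log_+(m/m')$, satisfies $E'\subseteq C(1+D)B$ and $\omega_\kappa(\pi')\lesssim e^{-D/3}\omega_\kappa(\pi_Q)$.*
3. *We have $w_\kappa(Q)\asymp\omega_\kappa(\pi_Q)\gtrsim\mu(Q)$. For $Q'\subseteq Q$, we have $w_\kappa(Q')\lesssim e^{-c\operatorname{dist}(0,Q')}w_\kappa(Q)$.*

*Proof.* Put $m=\max_Q\mu/e$, and let $B$ be the John ellipsoid of $Q\cap\{\mu\ge m\}$. This set lies in $kB$. Log-concavity along rays from a maximizer gives part 1, which implies the inclusion in part 2. Lemma 1(b) gives the weight bound, because the exponent of $m'/m$ is at least $(1-\gamma)/2\ge3/8$. Part 3 follows, using $\omega_\kappa(\pi_Q)\ge m|B|\gtrsim\mu(Q)$. ∎

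### C.3 Statement and proof of Lemma 3

Fix a patch $\pi=(B,m)$, a closed convex set $\Omega$, and a small constant $c_0=c_0(M)$. Let $A\ge1$ and $0<r\le1$. A function $\xi$ on $V$ is an **$(A,r)$-bump** if $\|\xi\|_{C^2}\le A$ and there are points $o,o_1,\dots,o_M$ such that:

- $\ell_j(o_j)=\ell_j(o)$ for each $j$;
- the convex set $\Omega_A=\{z\in\Omega\cap AB:\mu(z)\ge m/A\}$ contains $o$ and all the balls $o_j+rB$;
- $\xi$ is supported within distance $c_0r$ of $\Pi o$.

**Lemma 3.** *Suppose $N(\pi')\le N_0\omega_\kappa(\pi')$ for all patches $\pi'$ in $\Omega$, and let $\xi$ be an $(A,r)$-bump. Let $\rho_1,\rho_2$ be log-concave on $V$. Assume that each is at most $A'm$ everywhere, and at least $m/A'$ on the balls $\Pi(o_j+rB/2)$. Put $\eta=\|\rho_1-\rho_2\|_{L^1(\operatorname{supp}\xi)}/m$. Then*
$$\Big|\int_VG\,\xi\,(\rho_1-\rho_2)\Big|\lesssim_{A,A',r}\sqrt\eta\;N_0\,\omega_\kappa(\pi).$$

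*Proof.* In this proof, constants may depend on $A,A',r$. Place the density $\xi(\rho_1-\rho_2)$ on the plane $o+V$, obtaining a signed measure $\varrho$. This does not change its integral against $G$.

Let $k_j$ be a smooth probability density on $(\nabla\ell_j)^\perp$, supported within distance $c_0r$ of $(o_j-o)/M$. By (C.1), it suffices to bound the integral of $G$ against $\varrho$ convolved with the $k_j$, $j\in S$, for each nonempty $S$. Put $o_S=o+\sum_{j\in S}(o_j-o)/M$. By convexity, $o_S+(r/M)B\subseteq\Omega_A$.

Fix $j\in S$, and regard the other convolutions as an average of translations. It then suffices to treat a translate $F$ of $\varrho*k_j$ supported within distance $(M+1)c_0r$ of $o_S$. Use coordinates $(t,y)$ with $t$ along $\nabla\ell_j$. We claim that for all $y$ and all $|\beta|\le k+3$,
$$\|\partial_y^\beta F(\cdot,y)\|_{L^1}\lesssim m\eta,\qquad\|\partial_t^2\partial_y^\beta F(\cdot,y)\|_{\rm TV}\lesssim m.\tag{C.2}$$

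Up to translation, $\partial_y^\beta F(\cdot,y)$ is the $t$-marginal of $K(\rho_1-\rho_2)$. Here $K$ is a function on $V$ with bounded $C^2$ norm, supported in $\operatorname{supp}\xi$. This gives the first bound.

For the second, write $K=K_1-K_2$ on $(A+1)\Pi B$, where each $K_i$ is concave with values in $[1,C]$. The $t$-marginals of the four products $K_i\rho_{i'}$ are log-concave. They are comparable to $m$ within distance $r/4$ of the level of $o$, by the lower bound on $\rho_{i'}$ near $\Pi o_j$. A bounded concave function has a bounded monotone derivative on a smaller interval. Applying this to their logarithms shows that the derivatives of these marginals have variation $O(m)$ within distance $r/8$ of that level. This proves (C.2).

Let $J_h$ be an even mollifier in $t$ at scale $h$. With $h_0=c_0r$, write
$$F=F*J_{h_0}+\sum_{h=2^{-l}h_0,\ l\ge0}F_h,\qquad F_h=F*(J_{h/2}-J_h).$$
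The kernel of $F_h$ has vanishing moments of orders zero and one. By (C.2),
$$h^i\|\partial_t^i\partial_y^\beta F_h\|_{L^1}\lesssim m\min(\eta,h^2)\qquad(i+|\beta|\le k+3).$$

Split $F_h$ by a partition of unity in $t$ at scale $h$. Each piece is supported in $E'/2$, for an ellipsoid $E'$ of width comparable to $h$ in $t$ and to $c_0r$ in $y$. For small $c_0$, we have $E'\subseteq\Omega_A$. Thus $(E',m/A)$ is a patch in $\Omega$, and Lemma 1(b) bounds its weight by $C\omega_\kappa(\pi)$.

By the embedding $W^{k+3,1}\subset C^3$, the normalized $C^3$ norms of these pieces sum to at most $Cm\min(\eta/h,h)$. The term $F*J_{h_0}$ gives at most $Cm\eta$ in the same way. Since $\eta\lesssim1$ and $\sum_h\min(\eta/h,h)\lesssim\sqrt\eta$, the lemma follows. ∎

### C.4 Statement and proof of Lemma 4

**Lemma 4.** *Let $Q$ be closed and convex, with $\mu(Q)>0$ and $Q+Q-Q\subseteq\Omega$. Use coordinates in which $\pi_Q=(B,m)$. For each $\varepsilon>0$ there are $A$ and $r$, depending only on $\varepsilon,\kappa,M$, and a locally finite partition of unity*
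$$1=\sum_i\zeta_i+\sum_b\xi_b$$
*by smooth functions of $\Pi z$, with two properties. First, there are at most $A$ functions $\xi_b$, and each is an $(A,r)$-bump. Second, each $\zeta_i$ is supported in a closed convex set $Z_i$, and*
$$\sum_i\|\zeta_i\|_{Z_i}\,w_\kappa(Q\cap Z_i)^{1/2}\le\varepsilon\,w_\kappa(Q)^{1/2}.\tag{C.3}$$

*Proof.* We remove functions $\zeta_i$ in $2M+2$ rounds. Each round uses at most a fraction $1/(2M+2)$ of the right side of (C.3).

*Distant pieces.* Take a unit-scale partition of unity on $V$, and remove its members at distance more than $R$ from the origin. By Lemma 2, a large $R$ meets the budget. The remaining members sum to a function $\xi^{(0)}$ supported in the cylinder $\{|\Pi z|\le2R\}$.

*Caps.* Let $v_1,\dots,v_{2M}$ be the unit normals of the $\ell_j$, with both signs. In round $i$, take a small $\tau=\tau_i$ and put $L_i=C\log(1/\tau)$. Define
$$P_i=\{z\in\Omega:|z|\le L_i+1,\ \mu(z)\ge\tau m\}\supseteq B,\qquad t_i=\max_{z\in P_i}v_i^\top z.$$
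We claim that
$$w_\kappa\big(Q\cap\{v_i^\top z\ge t_i-2\tau\}\big)\lesssim_\kappa\tau^{\kappa/2}w_\kappa(Q).\tag{C.4}$$

Let $\pi'=(E',m')$ be a patch in this set, with center $x'$. If $m'\le e\tau m$, the bound follows from Lemma 2. Otherwise $E'\subseteq L_iB$. For $v\in\Gamma(\pi')\cap B$, both points $x'\pm v$ then lie in $P_i$, so $|v_i^\top v|\le2\tau$. Thus the symmetric convex set $\Gamma(\pi')$ omits $3\tau v_i$, and it lies in some slab of width $6\tau$.

By Lemma 1(b), it also lies in $CL_i\Gamma(\pi_Q)$, which contains $B$. So (F4) gives $|\Gamma(\pi')|\lesssim\tau L_i^k|\Gamma(\pi_Q)|$. Together with $\alpha(\pi')\lesssim L_i^k\alpha(\pi_Q)$, this proves (C.4).

Let $\Theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $d(z)=(v_i^\top z-t_i+3\tau)/\tau$ and $\xi^{(i)}=\xi^{(i-1)}(1-\Theta(d))$. The removed part is
$$\sum_{l\ge0}\xi^{(i-1)}\big(\Theta(2^{-l}d)-\Theta(2^{-l-1}d)\big).$$
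It has $O(\log(R/\tau))$ nonzero terms. The $l$th term is supported in the intersection of the cylinder with $\{2^l\le d\le2^{l+2}\}$. Its norm on that set is bounded in terms of $R,\tau_1,\dots,\tau_{i-1}$ only. By (C.4), a sufficiently small $\tau_i$ meets the budget. The function $\xi^{(i)}$ is supported in $\{v_i^\top z\le t_i-\tau_i\}$.

*Pieces of low density.* Put $r=\min_i\tau_i/(2L_i+2)$. Split $\xi^{(2M)}$ into boundedly many nonzero pieces, each supported in a cylinder $Z$ over a ball of diameter $c_0r$. Remove the pieces for which $\mu\le\tau'm$ on $Q\cap Z$. By Lemma 2, a sufficiently small $\tau'$ meets the budget.

Each remaining piece has a point $o\in Q\cap Z$ with $\mu(o)>\tau'm$. Then $|o|\lesssim\log(1/\tau')$, and $v_i^\top o\le t_i-\tau_i/2$ for every $i$. Given $j$, choose its unit normal $v_i$ with $v_i^\top o\ge0$. Let $z_i\in P_i$ attain $t_i$, and put $o_j=(v_i^\top o/t_i)\,z_i$. Then $\ell_j(o_j)=\ell_j(o)$. The convex hull of $B$ and $z_i$ contains $o_j+rB$, so this ball lies in $P_i$. For a sufficiently large $A$, every remaining piece is therefore an $(A,r)$-bump. ∎
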